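\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Tt}{\mathcal T}
\newcommand{\Ff}{\mathcal F}
\newcommand{\Lab}{\mathsf L}

\begin{document}

\title[A Telescoping Proof of the Compositional Bound]{A Telescoping Proof of the Compositional Bound for Networks of Discrete-Time Stochastic Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the compositional guarantee of Lavaei et al.\ for networks of continuous-space stochastic control systems. The guarantee says that all subsystems meet their \emph{finite-horizon} objectives with probability at least the product of the worst-case probabilities in their finite abstractions, less an error term. The setting has independent noises, Lipschitz transition densities, finite control sets, bounded state (or safe) sets, bounded internal inputs, and partitions that respect the labels. The proof evaluates the product of the \emph{abstract} value functions along a trajectory of the \emph{concrete} network and telescopes. It needs neither dynamic programming on a continuous space nor a quoted abstraction theorem. The resulting error term is the sum of the local errors, which never exceeds the original term. The bound holds for all Markov policies of the abstractions and for optimal Markov policies of the continuous subsystems.
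\end{abstract}

\maketitle

\section{Introduction}

A grid on the joint state set of a stochastic network grows exponentially with the number of subsystems. Lavaei, Perez, Kazemi, Somenzi, Soudjani, Trivedi, and Zamani \cite{LPK} avoid this growth by gridding each subsystem separately and handing the influence of its neighbors to an adversary. The resulting finite games can be solved by reinforcement learning (RL).

Their main theorem \cite[Theorem 3.3]{LPK} says what the local controllers achieve together. Suppose that the $i$th of $N$ controllers meets its objective with worst-case probability $\hat p_i$ in its finite game, and that this game has discretization error $\varepsilon_i$. Then the continuous network meets all $N$ objectives with probability at least
\[
\prod_{i=1}^N\hat p_i-\tfrac12\big[(1+\bar\varepsilon)^N-(1-\bar\varepsilon)^N\big],
\qquad \bar\varepsilon:=\max_i\varepsilon_i .
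\]
\emph{We derive this bound from a single telescoping sum.}

The proof in \cite{LPK} has three stages. The first is \textbf{decomposition}: dynamic programming on the continuous network compares it with $N$ continuous local games. The second is \textbf{abstraction}: a closeness theorem quoted from \cite{SA13}, which has its own inductive proof, compares each continuous game with a finite one. The third is \textbf{recombination}: the product of the perturbed values is expanded.

\vspace{1em}\noindent\textbf{Contributions.}
We compare the network directly with the finite games. Multiply their value functions and evaluate the product at the quantized state of the running network. This quantity starts at $\prod_i\hat p_i$ and ends as the indicator of success. Its expectation drops by at most $\sum_i\varepsilon_i$ on the way. No value function is defined for the network or for a continuous game, and no result from the literature is used.

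For policies of the abstractions, which are the ones that RL produces, the argument consists of two lines, \eqref{eq:local} and \eqref{eq:global}, and three elementary facts. Policies that are optimal for the continuous games lie outside the closeness theorem as stated in \cite{LPK}. We reduce them to the first case by observing that every Markov policy is a policy of \emph{some} finite abstraction. The closeness of worst-case values and the near-optimality of learned policies \cite[Theorem 4.1]{LPK} come from the same one-step estimate.

We work in the setting of \cite{LPK}, with Lipschitz densities, bounded state and internal input sets, and finite control sets. We spell out three conventions that the original statement leaves implicit: the noises of different subsystems are independent, labels are constant on cells, and the players observe the state of the specification automaton. The Appendix shows that the original bound fails without any one of them. It also treats unbounded state sets with bounded safe sets.

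\vspace{1em}\noindent\textbf{Related Work.}
The only earlier proof of the full statement that we know is that of \cite{LPK}; numbers and comparisons refer to the arXiv version. We retain from it the factorization of a one-step expectation over subsystems. Kazemi et al.\ \cite{KPS} prove a product bound by dynamic programming for finite components that may communicate, where no discretization error arises.

The other ingredients are also familiar. The one-step density estimate underlies \cite{AKLP,SA13}, and errors are summed over the factors of a kernel in \cite{SAM}. Accumulating one-step errors between two models is the idea of the simulation lemma \cite{KS}. Haesaert and Soudjani \cite{HS} turn abstract value functions into concrete lower bounds by deducting an error at each step, using simulation relations. Wang et al.\ \cite{WLSH,WDLH} combine robust dynamic programming with products of local value functions, for decoupled agents with a joint specification. Our contribution is an arrangement of these ingredients in which decomposition and abstraction become one step.

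\section{Preliminaries}

Maps and partition cells are universally measurable, and $\sigma$-algebras are completed. Each Euclidean space carries a fixed norm $\|\cdot\|$. We omit the index $i$ when discussing one subsystem.

\subsection{Discrete-Time Stochastic Control Systems}

\begin{definition}[Subsystems and networks]
A \emph{subsystem} has a bounded Borel state set $X\subseteq\mathbb R^n$ of Lebesgue measure $\mathscr L$, a finite control set $U$, a bounded internal input set $W\subseteq\mathbb R^m$, and an output map $h$. From a given state $x(0)$ it evolves by
\[
x(k+1)=f\big(x(k),u(k),w(k),\varsigma(k)\big),
\]
where the $\varsigma(k)$ are i.i.d. A \emph{network} $\Sigma$ consists of subsystems $\Sigma_1,\dots,\Sigma_N$ and a map $g$ that sets
\[
\big(w_1(k),\dots,w_N(k)\big)=g\big(h_1(x_1(k)),\dots,h_N(x_N(k))\big).
\]
\end{definition}

\begin{definition}[Finite abstraction]
Partition $X$ and $W$ into finitely many cells and choose a representative in each cell. Let $\hat X,\hat W$ be the sets of representatives, and let $\hat x,\hat w$ represent the cells of $x,w$. Let $\delta,\mu$ satisfy $\|x-\hat x\|\le\delta$ and $\|w-\hat w\|\le\mu$ for all $x,w$. The \emph{abstraction} $\widehat\Sigma$ has states $\hat X$, controls $U$, and internal inputs $\hat W$. It starts at the representative of $x(0)$, and it moves by applying $f$ and taking the representative of the result.
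\end{definition}

Uniform grids of spacings $\delta$ and $\mu$, with the maximum norm, are an example.

\subsection{Finite-Horizon Specifications}

An objective $\varphi$ is given by a horizon $\Tt$, a labeling $\Lab$ of $X$ by letters of a finite alphabet, and a deterministic finite automaton. The automaton has states $Q$, initial state $q_0$, transition map $\mathsf t$, and an absorbing set $F$ of accepting states. It runs alongside the subsystem:
\[
q(0)=q_0,\qquad q(k+1)=\mathsf t\big(q(k),\Lab(x(k))\big).
\]
A trajectory satisfies $\varphi$ if $q(\Tt+1)\in F$. This covers syntactically co-safe LTL formulae with a time bound \cite{KV}.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item[(a)] The noise sequences of the $N$ subsystems are mutually independent.
\item[(b)] In each subsystem, $\Lab(x)=\Lab(\hat x)$ for all $x$.
\item[(c)] In each subsystem, $f(x,u,w,\varsigma(0))$ has a density $\tau(\cdot\mid x,u,w)$ on $X$, and for all arguments
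\[
|\tau(y\mid x,u,w)-\tau(y\mid x',u,w')|\le \mathscr H_x\|x-x'\|+\mathscr H_w\|w-w'\| .
\]
\end{enumerate}
\end{assumption}

The discretization error $\varepsilon$ of a subsystem is the same as in \cite{LPK}:
\[
\varepsilon:=\Tt\eta,\qquad\text{where}\quad \eta:=\mathscr L(\delta\mathscr H_x+\mu\mathscr H_w).
\]

\subsection{Stochastic Games}

As in \cite[Section 4.2]{LPK}, the local game is played on the product of a subsystem with its automaton. A (Markov) \emph{policy} $\rho$ chooses $u(k)=\rho_k(x(k),q(k))$. An \emph{adversary} $\xi$ then chooses $w(k)=\xi_k(x(k),q(k),u(k))$. A policy acts on the abstraction by restriction to $\hat X$, and adversaries of the abstraction take values in $\hat W$. The worst-case satisfaction probabilities of a policy $\rho_i$ are
\[
p_i(\rho_i):=\inf_{\xi}\PP\big((\Sigma_i)_{\rho_i,\xi}\models\varphi_i\big),\qquad
\hat p_i(\rho_i):=\min_{\xi}\PP\big((\widehat\Sigma_i)_{\rho_i,\xi}\models\varphi_i\big).
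\]
We call a policy $\rho$ \emph{optimal} if it maximizes $p$. We call it \emph{abstract} if $\rho_k(x,q)=\rho_k(\hat x,q)$ for all $x$, $q$, and $k<\Tt$. Abstract policies are thus the policies of the abstraction, applied to the quantized state.

\section{Problem Definition}

\subsection{Compositional Controller Synthesis}

\begin{problem}
Let $\Sigma_\rho$ be the network in which each subsystem $\Sigma_i$ uses a local policy $\rho_i$. Bound the probability of $\varphi=\varphi_1\wedge\dots\wedge\varphi_N$ from below, using only the numbers $\hat p_i(\rho_i)$ and $\varepsilon_i$.
\end{problem}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let each $\rho_i$ be abstract or optimal. Then, with $\bar\varepsilon=\max_i\varepsilon_i$,
\begin{equation}\label{eq:main}
\begin{aligned}
\PP(\Sigma_\rho\models\varphi)
&\ge\prod_{i=1}^N\hat p_i(\rho_i)-\sum_{i=1}^N\varepsilon_i\\
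&\ge\prod_{i=1}^N\hat p_i(\rho_i)-\tfrac12\big[(1+\bar\varepsilon)^N-(1-\bar\varepsilon)^N\big].
\end{aligned}
\end{equation}
\end{theorem}

This contains \cite[Theorem 3.3]{LPK}, whether the policies there are taken to be optimal for the finite games or for the continuous ones. The minimum there is written over a class of adversaries that includes those of the abstraction, so it is at most $\hat p_i(\rho_i)$. The second inequality in \eqref{eq:main} holds because the last error term equals $N\bar\varepsilon+\binom N3\bar\varepsilon^3+\cdots$.

The first inequality rests on three elementary facts. For $V:\hat X\times Q\to[0,1]$, write
\[
KV(x,q,u,w):=\int_X V\big(\hat y,\mathsf t(q,\Lab(x))\big)\,\tau(y\mid x,u,w)\,dy
\]
for the expected value of $V$ after one step. First,
\begin{equation}\label{eq:step}
|KV(x,q,u,w)-KV(\hat x,q,u,\hat w)|\le\eta,
\end{equation}
since by Assumption~\ref{ass}(b,c) the two integrands differ by at most $\delta\mathscr H_x+\mu\mathscr H_w$, and $X$ has measure $\mathscr L$.

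Second, $\hat p(\rho)=v_0(\hat x(0),q_0)$, where the finite tables $v_k:\hat X\times Q\to[0,1]$ are given by
\begin{equation}\label{eq:bellman}
\begin{aligned}
v_\Tt(z,q)&=\mathbf 1_F\big(\mathsf t(q,\Lab(z))\big),\\
v_k(z,q)&=\min_{\omega\in\hat W}Kv_{k+1}\big(z,q,\rho_k(z,q),\omega\big),\qquad k<\Tt .
\end{aligned}
\end{equation}
Indeed, the satisfaction probabilities in $\widehat\Sigma$ against a fixed adversary obey this recursion with the adversary's choice in place of the minimum. By backward induction they are at least $v_k$, with equality if the adversary always picks a minimizer.

Third, if $a_i,b_i\in[0,1]$ and $a_i\ge b_i-c_i$ with $c_i\ge0$, then
\begin{equation}\label{eq:prod}
\prod_i a_i\ge\prod_i b_i-\sum_i c_i .
\end{equation}
To see this, replace the factors $b_i$ by $a_i$ one at a time. The $i$th replacement lowers the product by at most $c_i$.

\begin{proof}[Proof of Theorem~\ref{thm:main} for abstract policies]
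Run the concrete network, and let $\Ff_k$ be generated by all noises before time $k$. All states and inputs at time $k$ are $\Ff_k$-measurable. With $\hat x_i(k)$ the representative of the actual state $x_i(k)$, put
\[
Z_i(k):=v_{i,k}\big(\hat x_i(k),q_i(k)\big),\qquad M_k:=\prod_{i=1}^N Z_i(k),
\]
where $Z_i$ is held constant from time $\Tt_i$ on. Then $M_0=\prod_i\hat p_i(\rho_i)$. At time $k=\max_i\Tt_i$, the product $M_k$ is the indicator that $\varphi$ holds.

Fix $i$ and $k<\Tt_i$. Omit $i$, and write $x,q,u,w$ for the values at time $k$. Since the policy is abstract, $u=\rho_k(\hat x,q)$. Hence \eqref{eq:step} and \eqref{eq:bellman} give
\begin{equation}\label{eq:local}
\EE[Z(k+1)\mid\Ff_k]=Kv_{k+1}(x,q,u,w)\ge Kv_{k+1}(\hat x,q,u,\hat w)-\eta\ge Z(k)-\eta .
\end{equation}
Given $\Ff_k$, each $Z_i(k+1)$ depends only on its own noise $\varsigma_i(k)$. By independence and \eqref{eq:prod},
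\begin{equation}\label{eq:global}
\EE[M_{k+1}\mid\Ff_k]=\prod_{i=1}^N\EE[Z_i(k+1)\mid\Ff_k]\ge M_k-\sum_{i:\,k<\Tt_i}\eta_i .
\end{equation}
Take expectations and sum over $k$ to obtain $\PP(\Sigma_\rho\models\varphi)\ge M_0-\sum_i\Tt_i\eta_i$, as required.
\end{proof}

\subsection{Optimal Policies of the Continuous Games}

The same calculation compares one subsystem with its abstraction.

\begin{corollary}\label{cor:close}
Under Assumption~\ref{ass}, every abstract policy $\rho$ of a subsystem satisfies $|p(\rho)-\hat p(\rho)|\le\varepsilon$.
\end{corollary}

\begin{proof}
Line \eqref{eq:local} also holds when $w$ is chosen by an adversary, so summing its expectations gives $p(\rho)\ge\hat p(\rho)-\varepsilon$. Now let the adversary play a minimizer of \eqref{eq:bellman} at $(\hat x,q)$. Then $Kv_{k+1}(\hat x,q,u,\hat w)=Z(k)$, so \eqref{eq:step} gives $\EE Z(k+1)\le\EE Z(k)+\eta$. Summing gives $p(\rho)\le\hat p(\rho)+\varepsilon$.
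\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} in general]
Fix $\theta>0$. The maps $\Lab_i$ and $\rho_{i,k}(\cdot,q)$, for $k<\Tt_i$ and $q\in Q_i$, are finite in number and take finitely many values. Their joint level sets therefore form a finite partition of $X_i$. Intersect it with a fine grid, and put a fine grid on $W_i$. This gives an auxiliary abstraction that respects the labels, has error at most $\theta$, and makes $\rho_i$ abstract.

Apply the case already proved, Corollary~\ref{cor:close}, and \eqref{eq:prod} to the auxiliary abstractions. They give $\PP(\Sigma_\rho\models\varphi)\ge\prod_i p_i(\rho_i)-2N\theta$. Since $\theta$ is arbitrary,
\begin{equation}\label{eq:exact}
\PP(\Sigma_\rho\models\varphi)\ge\prod_{i=1}^N p_i(\rho_i).
\end{equation}

Return to the given abstractions, and define abstract policies by $\bar\rho_{i,k}(x,q):=\rho_{i,k}(\hat x,q)$. Then
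\[
p_i(\rho_i)\ge p_i(\bar\rho_i)\ge\hat p_i(\bar\rho_i)-\varepsilon_i=\hat p_i(\rho_i)-\varepsilon_i .
\]
The first step holds because $\rho_i$ is optimal or coincides with $\bar\rho_i$ before time $\Tt_i$. The second is Corollary~\ref{cor:close}. The third holds because the two policies agree on $\hat X_i$. Now \eqref{eq:exact} and \eqref{eq:prod} give \eqref{eq:main}.
\end{proof}

\begin{remark}
The last two displays also give the product form
\[
\PP(\Sigma_\rho\models\varphi)\ge\prod_{i=1}^N\max\{\hat p_i(\rho_i)-\varepsilon_i,\,0\}.
\]
The interconnection map was used only to know that $w_i(k)$ is an $\Ff_k$-measurable element of $W_i$. Delayed and time-varying interconnections are therefore covered as well.
\end{remark}

\section{Compositional Reinforcement Learning}

Estimate \eqref{eq:step} also yields the learning guarantee of \cite[Theorem 4.1]{LPK}. Fix a subsystem. The values $v_k^*$ of its finite game and the action values $G_k$ of the controller are given by $v^*_\Tt=v_\Tt$ and, for $k<\Tt$,
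\[
G_k(z,q,u)=\min_{\omega\in\hat W}Kv^*_{k+1}(z,q,u,\omega),\qquad
v_k^*(z,q)=\max_{u\in U}G_k(z,q,u).
\]
Call an RL algorithm \emph{convergent} if its estimates of the $G_k$ converge to them almost surely. The algorithm used in \cite{LPK} is minimax-Q learning \cite{LS}.

\begin{theorem}
Let Assumption~\ref{ass} hold, and run a convergent RL algorithm on the finite game. Almost surely, from some iteration on, the abstract policy $\rho$ that is greedy for the estimates satisfies
\[
\hat p(\rho)=v_0^*(\hat x(0),q_0)\qquad\text{and}\qquad p(\rho)\ge\sup_{\rho'}p(\rho')-2\varepsilon .
\]
A network of such policies satisfies \eqref{eq:main}.
\end{theorem}

\begin{proof}
There are finitely many action values, so eventually every greedy action maximizes $G_k$. Then \eqref{eq:bellman} gives $v_k=v_k^*$ for all $k$, which proves the first claim.

Against an arbitrary policy $\rho'$, let the adversary answer $u$ with a minimizer in the definition of $G_k(\hat x,q,u)$. For $Z(k)=v_k^*(\hat x(k),q(k))$, estimate \eqref{eq:step} gives
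\[
\EE[Z(k+1)\mid\Ff_k]\le G_k\big(\hat x(k),q(k),u(k)\big)+\eta\le Z(k)+\eta .
\]
Summing and using Corollary~\ref{cor:close}, we get $p(\rho')\le\hat p(\rho)+\varepsilon\le p(\rho)+2\varepsilon$. The last claim is Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

Under abstract policies, the product of the finite value functions is a submartingale along the concrete network, up to the one-step discretization errors. This observation proves the compositional bound of \cite{LPK} with error $\sum_i\varepsilon_i$. Fitting the partition to the policy extends it to optimal policies of the continuous games.

\section{Appendix}

\subsection{Unbounded State Sets}

In \cite{LPK}, the set $X_i$ may be unbounded if $\varphi_i$ requires the state to stay in a bounded safe set $S_i$ through time $\Tt_i$. In that case $\mathscr L_i$ is the measure of $S_i$, only $S_i$ is partitioned, and the abstraction sends the complement to an absorbing losing state.

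Give this state the value $0$, so that the integral defining $K$ runs over $S_i$. If subsystem $i$ is outside $S_i$ at some time $k\le\Tt_i$, set $Z_i=0$ from then on. Before such a violation, the one-step estimates are unchanged. After it, $Z_i$ and $M$ stay at $0$, so the bounds on their increments are trivial. All the proofs therefore carry over. The bounded sets $W_i$ need only contain the internal inputs that can occur before the first violation in the network.

\subsection{Necessity of the Conventions}

The following examples show that the bound of \cite{LPK} needs each of the three conventions in the Introduction. They are not used in the proofs. In the first two, $X=[0,1]$, $\Tt=1$, and $x(k+1)=\varsigma(k)$ is uniform, so that $\bar\varepsilon=0$.

\medskip\noindent\textbf{Independent noises.}
Take $N=2$ and $\varsigma_2=1-\varsigma_1$, with cells $[0,\frac12)$ and $[\frac12,1]$. Let $\varphi_i$ require $x_i(1)<\frac12$. Then $\hat p_1\hat p_2=\frac14$, but the two objectives never hold together.

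\medskip\noindent\textbf{Labels constant on cells.}
Take $N=1$ and a single cell with representative $\frac12$. Let $\varphi$ require $x(1)\le\frac12$. Then $\hat p=1$, while the true probability is $\frac12$.

\medskip\noindent\textbf{Access to the automaton state.}
Let $\Sigma_1$, whose state includes a clock, show a fair bit at time $1$, a blank at time $2$, and the bit $w_1(2)$ at time $3$. Let $\Sigma_2$ return the output of $\Sigma_1$ with a delay of one step. Let $\varphi_1$ require the two bits to differ, and let $\varphi_2$ always hold. The network fails surely. Yet $\varphi_1$ has probability $\frac12$ against every adversary that sees only the time and the current state of $\Sigma_1$.

To make this example continuous, replace its finitely many states by unit intervals at positive distances from one another, and draw each new state uniformly from its interval. The densities are then Lipschitz, and $\bar\varepsilon$ tends to $0$ with the grid spacing.

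\end{document}
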